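# Exact Temporally-Biased Sampling Without the Total Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-TBS scheme of Hentschel, Haas and Tian maintains a bounded sample whose inclusion probabilities decay at an exact exponential rate $\lambda$. Besides the sample it stores one number, the decayed total weight of the stream. For typical $\lambda$ this number encodes the size of every batch that has ever arrived. We ask how much of it a sampler must remember. In the worst case, any scheme with the guarantees of R-TBS needs memory linear in the elapsed time. Nevertheless, we give a scheme (F-TBS) with exactly these guarantees whose expected memory does not grow with time. We also determine the optimal tail behavior for every $\lambda$. The memory needed with probability $1-\delta$ is $\kappa\log_2(1/\delta)$ bits to leading order, where $\kappa=1$ if $e^{\lambda}$ is transcendental and $\kappa$ is given by a Mahler measure otherwise. For example, a half-life of $k$ batches gives $\kappa=1-1/k$. The memory drops to $\Theta(\log\log(1/\delta))$ bits precisely when $e^\lambda$ is an integer.

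## 1 Introduction

A model that is retrained on an evolving stream should mostly see recent data, without losing the past altogether. Reservoir-based time-biased sampling (R-TBS) [15] supplies such data. It holds at most $n$ items, makes inclusion probabilities exactly proportional to $e^{-\lambda\cdot\text{age}}$, and has optimal sample-size properties, whatever the arrival rate.

Part of the appeal of exponential decay is that no timestamps are needed. R-TBS summarizes the past in a single register, the total weight $W_t=e^{-\lambda}W_{t-1}+B_t$, where $B_t$ is the size of batch $t$. But does the sampler really forget? There are several ways to treat the register.

**Keeping the exact weight:** The analysis of R-TBS assumes this. The value $W_t$ is a polynomial in $e^{-\lambda}$ whose coefficients are the batch sizes. If $\lambda$ is rational, such as the value $0.07$ used in [15], then $e^{-\lambda}$ is transcendental and $W_t$ determines the entire sequence $B_1,\dots,B_t$. The register eventually outgrows the reservoir.

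**Rounding the weight:** This gives approximate guarantees, which will often suffice in practice. Even unbiased rounding does not restore exactness, because the acceptance probability $\min(1,n/W_t)$ is nonlinear. Indeed, we show that no finite-state sampler is exact.

**Forgetting at random:** Our approach keeps a rounded weight and, on rare occasions chosen in advance, a few more digits. These digits cancel the rounding errors exactly. Only the amount of memory is left to chance.

**L-TBS and F-TBS:** We first give a list-based variant of R-TBS (L-TBS) that needs only suitable random estimates of the weight. Forgetful TBS (F-TBS) generates these estimates from the stream. It uses the same $n$ slots as R-TBS and has the same inclusion probabilities and sample-size distribution. If $e^{-\lambda}=p_1/p_2$ is rational, it needs only $O\bigl(\log(p_2(2+W_t))\bigr)$ bits in expectation, at every time $t$.

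**Optimality:** Since exact samplers cannot have bounded memory, we study how rarely their memory can be large. Set $\beta=e^\lambda$. If $\beta$ is algebraic, let $f(z)=f_d\prod_{i=1}^d(z-\beta_i)$ be its minimal polynomial over $\mathbb Z$, with $\beta_1=\beta$ and $f_d>0$, and put

$$
h=\ln f_d+\sum_{i=2}^d\ln\max(\beta,|\beta_i|),\qquad \kappa=\frac{h}{h+\lambda}. \tag{1}
$$

Thus $e^{h+\lambda}$ is the Mahler measure of $f(\beta z)$. If $\beta$ is transcendental, put $h=\infty$ and $\kappa=1$. We prove that $\kappa$ is the optimal coefficient of $\log_2(1/\delta)$ in the memory needed with probability $1-\delta$.

| Decay per batch | $\kappa$ |
|---|---|
| $e^{-\lambda}=1/2,\ 1/3,\ \dots$ | $0$ |
| half-life of $k\in\mathbb N$ batches | $1-1/k$ |
| $e^{-\lambda}=p_1/p_2$ in lowest terms | $\ln p_1/\ln p_2$ |
| $\lambda$ rational | $1$ |

**Organization:** Section 2 gives the model and the worst-case bound. Sections 3 and 4 present L-TBS and F-TBS, and Section 5 gives matching lower bounds. Section 6 reviews related work and Section 7 concludes. Longer proofs are in Appendix A.

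## 2 Setting and Prior Schemes

**Setting:** Fix $\lambda>0$, $p=e^{-\lambda}$, $\beta=1/p$ and $n\ge1$. A batch of $B_t\ge0$ items arrives at each time $t=1,2,\ldots$. The sizes are arbitrary but do not depend on the sampler's random choices. An item $i$ that arrived at time $t'$ has weight $w_t(i)=p^{t-t'}$, and $W_t=pW_{t-1}+B_t$ with $W_0=0$. Put $C_t=\min(n,W_t)$ and $\rho(x)=n/\max(n,x)$. The stochastic rounding $\mathrm{SR}(x)$ takes values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and has mean $x$.

**Exact samplers:** We call a sampler *exact* if, on every stream and at every time, its sample $S_t$ satisfies

$$
\Pr[i\in S_t]=\rho(W_t)\,w_t(i)\ \text{ for all } i,\qquad |S_t|\in\{\lfloor C_t\rfloor,\lceil C_t\rceil\}. \tag{2}
$$

These are the guarantees proved for R-TBS in [15]. They imply $\mathrm E|S_t|=C_t$.

**Memory:** A sampler has $n$ slots for items and a *control state* $\sigma_t$, a binary string of length $|\sigma_t|$. At time $t$ it draws $\sigma_t$ and a move from a distribution that depends only on $(t,\sigma_{t-1},B_t)$. The move refills the slots from old slots and batch positions, without duplication. It also names the slots that form $S_t$, which must be occupied. Items are opaque, so anything the sampler knows about them, such as a timestamp, counts toward $\sigma_t$. We allow arbitrary transition probabilities and a random initial state, and we do not count scratch space within a step.

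Fix an integer $\bar B\ge\beta-1$; for $\lambda\le\ln2$, any $\bar B\ge1$ will do. A history $B_1,\dots,B_t$ is *bounded* if its entries are at most $\bar B$. We measure memory after bounded histories. The sampler must still be exact on all streams, so it has to be ready for a later burst of any size. It *has exponent* $\kappa'>0$ if there is a constant $C$ such that

$$
\Pr[\,|\sigma_t|>m\,]\le C\,2^{-m/\kappa'}
$$

for all $m$, all $t$ and all bounded histories. Equivalently, $\kappa'\log_2(1/\delta)+O(1)$ bits suffice with probability $1-\delta$.

Our first result shows that the register of R-TBS cannot be improved in the worst case.

**Theorem 1.** *Let $\mathcal W_t$ be the set of values of $W_t$ over bounded histories. For any exact sampler, at least $|\mathcal W_t|$ states occur with positive probability at time $t$ on these histories. Here $|\mathcal W_t|\ge2^{\lfloor t/\ell\rfloor}$ with $\ell=\lceil(\ln2)/\lambda\rceil$, and $|\mathcal W_t|=(\bar B+1)^t$ if $p$ is transcendental.*

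*Proof.* For each $x\in\mathcal W_t$, let $\mu_x$ be the law of $\sigma_t$ after some bounded history of weight $x$. Let $\phi_b(\sigma)$ be the probability, given $\sigma_t=\sigma$ and $B_{t+1}=b$, that the first new item is in $S_{t+1}$. By (2),

$$
\sum_\sigma\mu_x(\sigma)\phi_b(\sigma)=\frac n{px+b}\qquad(b\ge n). \tag{3}
$$

As functions of $b$, the right sides have distinct poles and are linearly independent. Hence so are the $\mu_x$, which proves the first claim. Histories with $B_j\in\{0,1\}$ at every $\ell$th time and $B_j=0$ otherwise have distinct weights, because $p^\ell\le1/2$. For transcendental $p$, all histories of length $t$ have distinct weights. ∎

## 3 List-Based TBS

R-TBS branches on $\lfloor C_t\rfloor$ and on whether $W_t<n$, and these cannot be read from a rounded weight. L-TBS replaces the latent sample of R-TBS with an ordered list, and makes only choices whose laws are continuous in the weight.

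### 3.1 Faithful Estimates

The points of $\Gamma=\{0,1,\dots,n\}\cup\{\beta,2\beta,\dots,n\beta\}$ are called *knots*. They divide $[0,\infty)$ into closed *cells*, the last of which is $[n\beta,\infty)$. A random variable $X$ is a *faithful estimate* of $x$ if $\mathrm EX=x$ and some cell contains $x$ and all values of $X$. In that case $\mathrm E\,\psi(X)=\psi(x)$ for every $\psi$ that is affine on each cell.

A step with batch size $b$ makes three integer choices. For each choice we define a law $Q_i(y)$ and a positive *tilt* $g_i(y)$, where $y\ge0$ stands for the previous total weight.

**Shuffle length:** Under $Q_1(y)$ the length is $1$ if $y\le1$ and $n$ if $y\ge n$. Otherwise put $k=\lfloor y\rfloor$ and $c=\max(k,py)$. The length is $k$ with probability

$$
q(y)=\frac{c\,(k+1-y)}{y\,(k+1-c)},\qquad\text{so that}\qquad \frac{q(y)}c+\frac{1-q(y)}{k+1}=\frac1y, \tag{4}
$$

and $k+1$ otherwise. The law $Q_1$ is continuous in $y$. On each cell it is an affine function divided by one of the positive functions $1$, $y$ or $k+1-py$. We rescale these denominators so that they agree at the knots, and call the result $g_1$. Then $g_1$ and $g_1Q_1$ are affine on each cell.

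**Count:** For $b\ge1$, let $g_2(y)=py+b$, and let $Q_2(y)$ give the integer $j$ probability $(j+b)\Pr[\mathrm{SR}(py)=j]/(py+b)$. For $b=0$ this choice is not used.

**Report length:** Let $g_3=1$, and let $Q_3(y)$ be the law of $\min(n,\,b+\mathrm{SR}(py))$.

### 3.2 The L-TBS Algorithm

> **Algorithm 1: one step of L-TBS, with $b=B_t$**
>
> 1. Draw $J_1,J_2,J_3$ independently of each other and of the past, with
> $$J_i\sim \mathrm E[g_i(X)Q_i(X)]\,/\,\mathrm E[g_i(X)], \tag{5}$$
> where $X$ is any faithful estimate of $W_{t-1}$.
> 2. Shuffle the first $J_1$ slots uniformly.
> 3. If $b\ge1$ and $J_2+b\le n$, put the batch at the front of the list and drop the last $b$ slots.
> 4. If $b\ge1$ and $J_2+b>n$, draw $n$ balls without replacement from $b$ red and $J_2$ black balls, and let $H$ be the number of red ones drawn. Fill the list with $H$ random batch items and $n-H$ random entries from the first $\min(J_2,n)$ slots.
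> 5. Report the first $J_3$ slots as $S_t$.

Line 4 is the batched reservoir step of [15], run as though $J_2$ items had been seen so far.

**Theorem 2.** *L-TBS is exact.*

Taking $X=W_{t-1}$ gives a scheme that uses the exact register. The point of the theorem is that any faithful estimate works equally well.

## 4 Forgetful TBS

F-TBS maintains one rounded register. It also runs *jobs*, each of which produces a faithful estimate of $W_u$ for a future *deadline* $u$. There are two small parameters, $\eta$ and $\epsilon$. We write $\Lambda=1/(p(1-p))$, and $\zeta$ denotes the least distance between two knots. For $t\le0$, all batches and registers are zero.

### 4.1 Jobs

**Registers:** For $k\ge0$, let $a_t^{(k)}$ be $p\,a_{t-1}^{(\max(k-1,0))}+B_t$ rounded down to a multiple of $\eta p^k$. Only the *base register* $a_t^{(0)}$ is kept permanently. Computing $a_u^{(\ell)}$ requires extra storage only during the $\ell$ steps that end at $u$.

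Let $e_s\in[0,\eta p^{\max(\ell-s,0)})$ be the amount discarded at time $u-s$ in this computation. Then

$$
0\le W_u-a_u^{(\ell)}=\sum_{s\ge0}p^se_s\le\Delta_\ell:=\eta p^\ell\Bigl(\ell+\frac1{1-p}\Bigr). \tag{6}
$$

The $\Delta_\ell$ are nonincreasing. Put $r_\ell=\sum_{k\ge\ell}\Delta_k$ and $I_\ell=[a_u^{(\ell)}-r_\ell,\ a_u^{(\ell)}+r_\ell]$. These intervals shrink to $W_u$. They are nested, since $|a_u^{(\ell)}-a_u^{(\ell-1)}|\le\Delta_{\ell-1}=r_{\ell-1}-r_\ell$.

**Probes:** One extra bit removes the bias of $a_u^{(\ell)}$. Draw $G\ge0$ with $\Pr[G=s]=\eta p^{\max(s,\ell)}/\Delta_\ell$, a law that does not depend on $\eta$. At time $u-G$, record a bit $\xi$ with mean $e_G/(\eta p^{\max(\ell-G,0)})$. By (6), $Y_\ell=a_u^{(\ell)}+\xi\Delta_\ell$ has mean $W_u$ and lies in $I_\ell$.

**The estimate:** A job draws a level $L\ge1$ with $\Pr[L=\ell]=\pi_\ell=(1-p)^2\ell p^{\ell-1}$. It computes $a_u^{(L-1)}$, $a_u^{(L)}$, $Y_0$ and $Y_L$. If $I_0$ contains no knot, it returns $X=Y_0$. If $I_0$ contains a knot $\gamma$, it returns

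$$
X=\gamma+\mathbf 1[\gamma\in I_{L-1}\setminus I_L]\,\frac{Y_L-\gamma}{\pi_L}. \tag{7}
$$

The job's *plan* consists of $L$ and its two probe indices, and its *lead time* is the largest of these three numbers. The plan does not depend on the stream.

**Lemma 1.** *Let $\mu=4\eta/(1-p)^4<\zeta$. Then $X$ is a faithful estimate of $W_u$, and $|X-a_u^{(0)}|\le2\mu$.*

*Proof.* Summing the series gives $r_\ell\le2\eta(\ell+1)p^\ell/(1-p)^2$. Hence $2r_0\le\mu$ and $2r_{\ell-1}/\pi_\ell\le\mu$. In particular, $I_0$ contains at most one knot. If it contains none, it lies in one cell and we are done. If $W_u=\gamma$, then $X=\gamma$.

Otherwise exactly one $\ell$ has $\gamma\in I_{\ell-1}\setminus I_\ell$, so $\mathrm EX=\mathrm EY_\ell=W_u$. Both $Y_\ell$ and $W_u$ lie in $I_\ell$, and hence on the same side of $\gamma$. Both $X$ and $W_u$ are within $\mu<\zeta$ of $\gamma$. They therefore share a cell, and $|X-a_u^{(0)}|\le\mu+r_0$. ∎

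**Pruning:** The fine registers matter only if the weight can still land near a knot. The weights that can land exactly on a knot in $s$ steps belong to the set of *thresholds*

$$
\Theta_s=\Bigl\{\gamma\beta^s-\sum_{j=1}^sb_j\beta^j:\ \gamma\in\Gamma,\ b_j\in\mathbb Z_{\ge0}\Bigr\}.
$$

At time $t=u-s$ with $k=L-s\ge1$, the job holds $a_t^{(k)}$ and $a_t^{(k-1)}$. It discards them for good, and sets the indicator in (7) to zero, if

$$
\operatorname{dist}\bigl(a_t^{(k)},\Theta_s\bigr)>2r_{L-1}\beta^s+\Delta_k. \tag{8}
$$

This does not change $X$. Indeed, $\beta^s(W_u-\gamma)=W_t-\theta$ for some $\theta\in\Theta_s$, so $\gamma\in I_{L-1}$ rules out (8).

### 4.2 The F-TBS Algorithm

**Drawing from (5):** All estimates of $W_u$ lie in the known interval $K=[a_u^{(0)}-2\mu,\ a_u^{(0)}+2\mu]\cap[0,\infty)$. Fix $i$ and consider the subprobability vector $v(y)=g_i(y)Q_i(y)/\max_Kg_i$.

Differentiating the formulas of Section 3.1 shows that $\|Q_i'\|_1$ and $|(\ln g_i)'|$ are $O(\Lambda)$, uniformly in $b$ and $n$. So the coordinatewise minimum of $v$ over $K$ has mass at least $1-\int_K\|v'\|_1\ge1-O(\Lambda\mu)$. We take $\mu$ to be a small absolute constant times $\min(\zeta,\epsilon/\Lambda)$, which fixes $\eta$. Then there is a vector $v^*\ge0$ of mass exactly $1-\epsilon$ with $v^*\le v(y)$ for all $y\in K$.

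We repeat the following trial until it returns a value.

- With probability $1-\epsilon$, return a draw from $v^*/(1-\epsilon)$.
- Otherwise take a fresh estimate $X$, and return $j$ with probability $(v_j(X)-v^*_j)/\epsilon$. These probabilities sum to at most one.

Each trial returns $j$ with probability $\mathrm E\,v_j(X)$, so the result has law (5). The number $D_i$ of initial trials that take the second branch satisfies $\Pr[D_i\ge j]=\epsilon^j$. It can be drawn in advance, and it bounds the number of estimates needed.

**Scheduling:** Each deadline has an independent *bundle* of $D_1+D_2+D_3$ independent jobs. Let $T$ be the largest lead time in the bundle, with $T=-1$ if the bundle is empty. A bundle enters the state only at time $u-T$.

> **Algorithm 2: one step of F-TBS**
>
> 1. Run Algorithm 1, drawing $J_1,J_2,J_3$ with the bundle for deadline $t-1$ (empty if it was never opened). Discard that bundle.
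> 2. For each $s\ge0$ such that the bundle for $t+s$ is not open, open it with probability $\Pr[T=s\mid T\le s]$. Draw its counts and plans conditionally on $T=s$.
> 3. Update the base register and the open jobs, record any probes that are due, and prune by (8).

The opening probabilities are summable, so only finitely many bundles are open. The initial state contains the bundles with $u-T\le0\le u$. Deadlines are stored as countdowns, so no clock is needed.

### 4.3 Properties of F-TBS

**Theorem 3.** *F-TBS is exact. Moreover:*

*(i) For each $\kappa'>\kappa$, there is a choice of $\epsilon$ and a constant $C$ such that, on all streams and for all $t$ and $m$,*
$$\Pr\bigl[\,|\sigma_t|>C\log_2(2+W_t)+m\,\bigr]\le C\,2^{-m/\kappa'}.$$
*In particular, F-TBS has exponent $\kappa'$.*

*(ii) There is a choice of $\epsilon$ for which $\mathrm E|\sigma_t|=O\bigl(\log(\Lambda(2+W_t)/\zeta)\bigr)$ on all streams, with an absolute implied constant.*

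If $p=p_1/p_2$, then $\zeta\ge1/p_1$ and $\Lambda\le p_2^2$, so (ii) gives the bound stated in Section 1. By (i) and the Borel–Cantelli lemma, for any $\kappa'>\kappa$ we can ensure that, on a bounded stream, almost surely $|\sigma_t|\le\kappa'\log_2t$ for all large $t$. Thus the long states required by Theorem 1 need almost never occur.

We have $\kappa=0$ exactly when $\beta$ is an integer. In that case the jobs can share their storage.

**Theorem 4.** *If $\beta$ is an integer, there is an exact sampler that, after any bounded history, uses $O(\log\log(1/\delta))$ bits with probability at least $1-\delta$, for all small $\delta$.*

## 5 Lower Bounds

Both upper bounds are optimal.

**Theorem 5.** *(i) No exact sampler has an exponent smaller than $\kappa$.*

*(ii) If an exact sampler satisfies $\Pr[|\sigma_t|>m]\le\delta$ after every bounded history, then $m\ge\frac13\log_2\log(1/\delta)-O(1)$.*

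The hard streams for (i) contain a burst that then decays until the weight is almost exactly $n$. If the weight ends just above $n$, the sample must be full. If it ends just below $n$, the sample must occasionally be one item short. Which case occurs depends on how the weight before the burst compares with a threshold.

About $e^{hs}$ well-separated thresholds are available $s$ steps ahead. Confusing two neighbors changes the expected sample size by about $e^{-(h+\lambda)s}$. The ratio of these two rates is (1).

Theorems 3 and 5 together show that **for every $\lambda>0$, $n\ge1$ and $\bar B\ge\beta-1$, the infimum of the exponents of exact samplers is $\kappa$.**

## 6 Related Work

**Sampling:** R-TBS [15] and its extension to other decay functions [16] bound the number of stored items and treat weights as exact real numbers. So do Chao's scheme [6] and VarOpt [7]. Aggarwal's scheme [1] needs no weight register, but it decays by item index rather than by time. Key-based schemes [12] can generate their keys to the precision needed [20], but for $n>1$ they do not satisfy (2). Hafner and Meligrana [14] sample exactly from finite-precision weights by keeping exact sums. Jayaram, Woodruff and Zhou [17] study the space cost of zero-error sampling in other stream models. Draper, Harris and Saad [11] bound the persistent space of exact samplers whose target distributions are supplied to them. We know of no earlier scheme that satisfies (2) with sublinear control memory, and of no earlier lower bound for this memory.

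**Decayed sums:** Cohen and Strauss [8] study the space needed to approximate decayed sums, and Cano et al. [5] study their approximate monitoring. Integer discount factors are known to be special for comparison by finite automata [2].

**Techniques:** Random look-back comes from the simulation of chains with infinite memory [18, 9]. Formula (7) is a single-term debiasing estimator in the sense of Rhee and Glynn [21], arranged to respect cells. Drawing from (5) is a form of Bernoulli factory [19], and the proof of Theorem 4 is an intertwining argument [22]. Lemma 2 below is a separation argument in the style of Garsia [13]; see [3] for related links between Mahler measure and sums of powers. Lemma 3 uses Pisot's recurrence argument [23] and a theorem of Davenport and Schmidt [10].

## 7 Conclusion

An exact time-biased sampler must be capable of remembering the entire total weight, but it rarely has to do so. F-TBS keeps the guarantees (2) with expected memory that does not grow with time. The optimal tail of that memory is determined by the arithmetic of $e^\lambda$.

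Our results concern the memory carried between batches. We have not analyzed running time or implemented the schemes. The lower bounds also use the freedom to send large bursts. If a cap on all future batch sizes is promised, our upper bounds still hold, but the optimal exponent may be smaller. We leave that case open.

## Appendix A: Proofs

Unless stated otherwise, constants may depend on $\lambda$, $n$ and $\bar B$, but not on $t$, $\eta$ or $\epsilon$.

### Proof of Theorem 2

Give slot $j$ the *mass* $m_j(x)=\Pr[\mathrm{SR}(x)\ge j]$, so that $\sum_{j=1}^nm_j(x)=\min(n,x)=x\rho(x)$. Let $Z_j$ be the content of slot $j$. We show by induction that, when the items have weights $w(i)$ totalling $x$,

$$
\sum_{j=1}^nm_j(x)\Pr[Z_j=i]=\rho(x)\,w(i)\quad\text{for every item } i. \tag{9}
$$

Each rearrangement is independent of the list. It therefore suffices to compute the expected mass of the slot to which each entry moves.

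Put $x=W_{t-1}$ and $x'=px$. Let $R=\mathrm{SR}(pX)$, so that $\mathrm ER=x'$. By faithfulness, $R$ has the law of $\mathrm{SR}(x')$ if $x'\le n$, and $R\ge n$ if $x'\ge n$.

*Decay.* Since $g_1$ and $g_1Q_1$ are affine on cells, $J_1\sim Q_1(x)$. Assume $x>0$. We must show that the entry in slot $j$ moves to a slot of expected mass $m_j(x)\min(n,x')/\min(n,x)$, where the new masses are evaluated at $x'$. This is immediate for $x\le1$ and for $x\ge n$.

Otherwise let $k=\lfloor x\rfloor$ and $c=\max(k,x')$. An entry in one of the first $k$ slots gets expected mass $x'/c$ if $J_1=k$, and $x'/(k+1)$ if $J_1=k+1$. By (4), the average is $x'/x=p$. Slots beyond $k+1$ have no mass, so the entry in slot $k+1$ gets the remainder $x'-kp=p\,m_{k+1}(x)$. Thus (9) holds for the decayed weights.

*Insertion.* Let $b\ge1$. By (5), $\Pr[J_2=j]=(j+b)\Pr[R=j]/(x'+b)$.

If $x'+b\le n$, then $J_2+b\le n$ and line 3 applies. The new items get mass one. Retained entries keep their mass, because $m_{j+b}(x'+b)=m_j(x')$, and dropped entries had mass zero. So (9) is preserved.

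If $x'+b>n$, then $J_2+b\ge n$ and all new masses equal one. Given $J_2$, a new item is kept with probability $n/(J_2+b)$. The entry in slot $j$ is kept with probability $\mathbf 1[j\le J_2]\max(J_2,n)/(J_2+b)$. These formulas also cover line 3 when $J_2+b=n$. Averaging over $J_2$ gives $n/(x'+b)=\rho(x'+b)$ for a new item. For slot $j$ it gives

$$
\frac{\mathrm E\bigl[\mathbf 1[j\le R]\max(R,n)\bigr]}{x'+b}=\frac{m_j(x')\max(x',n)}{x'+b}=m_j(x')\,\frac{\rho(x'+b)}{\rho(x')}.
$$

Again (9) is preserved.

*Reporting.* Summing (9) over items shows that slots of positive mass are occupied almost surely. The length $J_3$ has the law of $\min(n,b+R)$, which is that of $\mathrm{SR}(C_t)$. Hence $\Pr[J_3\ge j]=m_j(W_t)$, and (9) gives (2). ∎

### Proof of Theorem 3

The bundles are independent, and the registers are determined by the stream. So the choices $J_i$ are independent across $i$ and $t$. By Lemma 1 and Section 4.2 they have law (5), and exactness follows from Theorem 2. For the memory bounds we need to count thresholds.

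**Lemma 2.** *If $\beta$ is algebraic, $y\ge0$ and $R\ge1$, then $[y-R,y+R]$ contains at most $CR^d(s+1)^{d-1}e^{hs}$ points of $\Theta_s$.*

*Proof.* A threshold $\theta\ge-R$ has $b_j\le CR\beta^{s-j}$. Its $i$th conjugate therefore has modulus at most $CR(s+1)\max(\beta,|\beta_i|)^s$. The difference of two distinct such thresholds is $P(\beta)\ne0$ for some $P\in\mathbb Z[z]$ of degree at most $s+1$. Since $f_d^{\,s+1}\prod_iP(\beta_i)$ is a nonzero integer, $|P(\beta)|\ge C^{-1}(R(s+1))^{1-d}e^{-hs}$. ∎

*Size of a job.* Consider a job $s$ steps before its deadline, with $k=L-s\ge1$. We count the possible values of its registers, given $a_t^{(0)}$, $L$ and $s$.

By (6), $a_t^{(k)}$ is a multiple of $\eta p^k$ within $\Delta_0$ of $a_t^{(0)}$, so it has $O(\Lambda e^{\lambda k})$ possible values. Given $a_t^{(k)}$, the register $a_t^{(k-1)}$ has $O(k+\Lambda)$ possible values.

If the job has not been pruned, then by (8), $a_t^{(k)}$ is within $CL\eta p^k$ of a threshold. That threshold is within $CL$ of $a_t^{(0)}$, since $\eta\le1$. For algebraic $\beta$, Lemma 2 then leaves at most $CL^{2d}e^{hs}$ values for $a_t^{(k)}$. Because $\kappa\lambda=(1-\kappa)h$,

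$$
\min\bigl(e^{\lambda(L-s)},e^{hs}\bigr)\le e^{\kappa\lambda(L-s)+(1-\kappa)hs}=\beta^{\kappa L}.
$$

For transcendental $\beta$, the first count already gives the factor $\beta^L=\beta^{\kappa L}$.

Now encode the countdown, counts, plans, bits and register indices with self-delimiting codes. If its jobs have levels $L_j$ and lead times $T_j$, an open bundle occupies at most

$$
N=\sum_j\bigl(\kappa L_j\log_2\beta+C\log_2(2+T_j)\bigr)
$$

bits. This bound depends only on the plans.

*Proof of (i).* Put $\alpha=1/\kappa'$, so that $\alpha\kappa<1$. For a single job let $A=\mathrm E[(2+T_1)^{1+\alpha C}\beta^{\alpha\kappa L_1}]$. The conditional moments of $T_1$ given $L_1=\ell$ are polynomially bounded in $\ell$, and $\pi_\ell=O(\ell\beta^{-\ell})$. Hence $A$ is finite, and it does not depend on $\eta$ or $\epsilon$.

Choose $\epsilon<1/A$. Then

$$
\mathrm E[(T+1)2^{\alpha N}]\le\mathrm E[A^{D_1+D_2+D_3}]<\infty .
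$$

At time $t$, the bundle for $t+s$ is open exactly when its lead time is at least $s$. By independence, the total size $M_t$ of the open bundles satisfies

$$
\mathrm E\,2^{\alpha M_t}\le\prod_{s\ge0}\bigl(1+\mathrm E[2^{\alpha N};\,T\ge s]\bigr)\le\exp\mathrm E[(T+1)2^{\alpha N}].
$$

The base register takes $O(\log(2+W_t/\eta))$ bits. Markov's inequality now gives (i), with a constant that may depend on $\kappa'$.

*Proof of (ii).* Use only the first count above. A job then takes $L_j\log_2\beta+O(\log(\Lambda(2+T_j)))$ bits with an absolute constant; let $N$ be the sum of these sizes. The first two moments of $T_j$ are at most $\Lambda^{O(1)}$. For $\epsilon\le1/2$ we have $\mathrm E(D_1+D_2+D_3)^2=O(\epsilon)$. Therefore

$$
\mathrm EM_t\le\mathrm E[(T+1)N]\le\epsilon\Lambda^{O(1)}.
$$

Taking $\epsilon=\Lambda^{-O(1)}$ makes this at most one, and allows $\eta\ge\zeta\Lambda^{-O(1)}$. The base register accounts for the rest. ∎

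### Proof of Theorem 4

Write $W_t=F_t+\varphi_t$ with $F_t=\lfloor W_t\rfloor$, and let $j_t=F_{t-1}\bmod\beta$. Then

$$
F_t=\lfloor F_{t-1}/\beta\rfloor+B_t,\qquad \varphi_t=p\,\varphi_{t-1}+(1-p)\,\frac{j_t}{\beta-1}. \tag{10}
$$

We store $F_t$. All knots are integers, so $F_t$ plus a coin with mean $\varphi_t$ is a faithful estimate of $W_t$.

We draw from (5) by ordinary rejection. We accept $X$ with probability $g_i(X)/\max(g_i(F_t),g_i(F_t+1))$, and then draw from $Q_i(X)$. The acceptance probability is at least a positive constant. So we can draw in advance geometric bounds $D_1,D_2,D_3$ on the numbers of trials, with a fixed law. It remains to supply $D=D_1+D_2+D_3$ independent coins of mean $\varphi_t$ at each time $t$.

Let $\nu$ be the law of $\sum_{s\ge1}\mathrm{Bin}(D^{(s)},p^s)$, where the $D^{(s)}$ are independent copies of $D$. Its generating function is $\prod_s\mathrm E(1+p^s(z-1))^D$, which is finite for some $z>1$. If $P'\sim\nu$ is independent of $(D_1,D_2,D_3)$, then $P=\mathrm{Bin}(P'+D,p)$ also has law $\nu$.

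We maintain a pool of $P_t\sim\nu$ coins. Given $P_t$, they are independent with mean $\varphi_t$. The pool and its size are independent of everything handed out so far. Initially all coins are zero. At time $t$:

1. Draw $(P_t,D_1,D_2,D_3)$ from the conditional law of $(P',D_1,D_2,D_3)$ given $P=P_{t-1}$.
2. Add $P_t+D-P_{t-1}$ fresh coins of mean $j_t/(\beta-1)$, and shuffle.
3. Hand out $D$ coins for use in the next step.

Given $(P_t,D_1,D_2,D_3)$, the number of old coins is $\mathrm{Bin}(P_t+D,p)$. So each shuffled position independently holds an old coin with probability $p$. By (10), all $P_t+D$ coins are independent with mean $\varphi_t$. Since $P_t$ is independent of $(D_1,D_2,D_3)$, the invariant is restored.

By exchangeability we need only store the sizes and the numbers of ones. This takes $O(\log(2+P_t+D))$ bits, and $P_t+D$ has an exponential tail. ∎

### Proof of Theorem 5

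Every $y\in[0,\beta]$ can be written as $b+py'$ with $b\in\{0,\dots,\bar B\}$ and $y'\in[0,\beta]$, because $\bar B\ge\beta-1$. Iterating shows that

$$
\text{every point of }[0,\beta]\text{ is within }\beta p^t\text{ of }\mathcal W_t. \tag{11}
$$

Write $\|y\|$ for the distance from $y$ to the nearest integer.

**Lemma 3.** *Let $0<h'<h$. For infinitely many $r$, every integer $1\le k\le e^{h'r}$ satisfies $\|k\beta^j\|>\beta^{j-r}$ for some $1\le j\le r$.*

*Proof. Transcendental case.* We use the following theorem of Davenport and Schmidt [10]; see [4, Theorem 4.6]. If $\beta$ is transcendental, $\ell\ge2$ and $\omega>1/\ell$, then there are arbitrarily large $X$ such that no integer $1\le k\le X$ has $\|k\beta^j\|\le X^{-\omega}$ for all $1\le j\le2\ell$.

Choose $1/\ell<\omega<\lambda/h'$ and put $r=\lfloor(\ln X)/h'\rfloor$. For large $X$ we have $X^{-\omega}>\beta^{2\ell-r}$, which gives the claim.

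*Algebraic case.* Suppose $k\ge1$ and $\|k\beta^j\|\le\beta^{j-r}$ for all $0\le j\le r$. Let $k_j=k\beta^j+\varepsilon_j$ be the nearest integer to $k\beta^j$, and write $f=\sum_if_iz^i$. The integer $\sum_if_ik_{j+i}$ equals $\sum_if_i\varepsilon_{j+i}$. It therefore vanishes for $0\le j<u$, where $u=r-O(1)$ and $u+d\le r$.

Let $\alpha\in\mathbb Q(\beta)$ be the element with $\mathrm{Tr}(\alpha\beta^j)=k_j$ for $j<d$. It is nonzero, since $k_0=k$. By the recurrence, the same identity holds for all $j<u+d$. In terms of the conjugates $\alpha_i$,

$$
\varepsilon_j=(\alpha_1-k)\beta^j+\sum_{i\ge2}\alpha_i\beta_i^j\qquad(0\le j<u+d).
$$

Inverting the Vandermonde system for $0\le j<d$ gives $|\alpha_1|\le Ck$ and $|\alpha_i|\le C\beta^{-r}$ for $i\ge2$. Inverting it for $u\le j<u+d$ gives $|\alpha_i|\le C|\beta_i|^{-r}$ for $i\ge 2$. So the field norm satisfies

$$
|\mathrm N(\alpha)|\le Ck\prod_{i\ge2}\max(\beta,|\beta_i|)^{-r}.
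$$

The elements $\xi$ with $\mathrm{Tr}(\xi\beta^j)\in\mathbb Z$ for all $j<d$ form a finitely generated group, which contains $\alpha$ and $\alpha\beta^u$. Hence $c\alpha$ and $c\alpha\beta^u$ are algebraic integers for a fixed positive integer $c$. It follows that $c\alpha$ is divisible by the $u$th power of the denominator ideal of $\beta$. That ideal has norm $f_d$, so $|\mathrm N(c\alpha)|\ge f_d^{\,u}$.

The two bounds give $k\ge e^{hr}/C$, which exceeds $e^{h'r}$ for large $r$. ∎

**Lemma 4.** *For large $r$ as in Lemma 3, put $N=\lfloor e^{h'r}\rfloor$. For some $s=r+O(\log r)$, the interval $[0,\beta)$ contains at least $N/5$ points of the form $n\beta^s-\sum_{j=1}^sb_j\beta^j$, with $b_j\in\mathbb Z_{\ge0}$, that are pairwise at least $1/(2N)$ apart.*

*Proof.* Let $V=\sum_{j=1}^rc_j\beta^j$. Here the $c_j$ are independent, and $c_j$ is a sum of $\lceil\log_2N\rceil$ independent uniform variables on $\{0,\dots,\lceil\beta^{r-j}\rceil-1\}$. Then $V=O(r^2\beta^r)$.

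For $1\le k\le N$, take the index $j$ given by Lemma 3. Each uniform summand $U$ of $c_j$ satisfies

$$
\bigl|\mathrm E\,e^{2\pi ik\beta^jU}\bigr|\le\frac1{2\beta^{r-j}\|k\beta^j\|}\le\frac12 .
$$

Hence $|\mathrm E\,e^{2\pi ikV}|\le1/N$.

The Fejér kernel $F(y)=\sum_{|k|<N}(1-|k|/N)e^{2\pi iky}$ is nonnegative, and it is at least $4N/\pi^2$ when $\|y\|\le1/(2N)$. We have $\mathrm EF(V-y)\le2$ for every $y$, so $\Pr[\|V-y\|\le1/(2N)]\le5/N$. A maximal set of values of $V$ that is $1/(2N)$-separated modulo one therefore has at least $N/5$ elements.

Choose $s=r+O(\log r)$ with $s>r$ and $\beta^{s-1}\ge\max V$. For each of these values of $V$, set $b_1=\lfloor n\beta^{s-1}-V\rfloor\ge0$, set $b_{j+1}=c_j$ for $1\le j\le r$, and let the remaining $b_j$ be zero. The resulting point is $\beta$ times the fractional part of $n\beta^{s-1}-V$. ∎

*Proof of (i).* Assume $h>0$, since otherwise there is nothing to prove. Fix $0<h'<h$, and let $\theta_0<\dots<\theta_M$ be the points from Lemma 4, so that $M\ge N/5-1$. The batch sizes $b_1,\dots,b_s$ that define $\theta_i$ form *continuation $i$*. It takes a weight $x$ to $n+p^s(x-\theta_i)$.

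By (11), there are bounded histories $1,\dots,M$ of a common length $t$ whose weights satisfy

$$
\theta_i-\frac1{2N}<x_i<\theta_i-\frac1{4N}.
$$

After history $i$ and continuation $i$, we have $\mathrm E[n-|S_{t+s}|]>p^s/(4N)$. So the sample is not full with probability greater than $\delta:=p^s/(4nN)$.

Suppose that $\Pr[|\sigma_t|>m]\le\delta$ after every bounded history. Then for each $i$ there is a state $\sigma^i$ of length at most $m$ with two properties. It has positive probability after history $i$. Starting from it, continuation $i$ ends in a non-full sample with positive probability.

For $j>i$ we have $x_j>\theta_i$. So history $j$ followed by continuation $i$ ends with weight above $n$, and the sample is full almost surely. Thus $\sigma^j\ne\sigma^i$, and $2^{m+1}\ge M$.

A sampler with exponent $\kappa'$ permits $m=\kappa'\log_2(1/\delta)+O(1)$. Here $\ln(1/\delta)=(h'+\lambda)r+O(\log r)$, while $\ln M\ge h'r-O(1)$. Letting $r\to\infty$ gives $\kappa'\ge h'/(h'+\lambda)$. Letting $h'\uparrow h$ gives $\kappa'\ge\kappa$.

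*Proof of (ii).* Let $M=2^{m+1}$, which bounds the number of states of length at most $m$. By (11), choose $M+1$ bounded histories of a common length whose weights $x_0,\dots,x_M\in[0,1]$ are pairwise at least $1/(2M)$ apart.

The corresponding laws of $\sigma_t$, restricted to states of length at most $m$, satisfy a linear relation with coefficients $c_i$ and $\max_i|c_i|=1$. By (3),

$$
\Bigl|\sum_i\frac{c_i}{px_i+b}\Bigr|\le(M+1)\delta\qquad(n\le b\le n+M).
$$

The matrix of this system is a Cauchy matrix with entries at most one. By Cauchy's formula, its determinant has modulus at least

$$
\Bigl(\frac{p}{2M(n+M+1)}\Bigr)^{(M+1)^2}.
$$

Its cofactors are at most $M!$ in modulus. Inverting gives $1\le\delta\exp(O(M^2\log M))$. Hence $\log(1/\delta)=O(M^3)$, which is the claim. ∎
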